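\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumitem}
\usepackage[UKenglish]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{The Basin of Algorithmic Collusion\\ \vspace{.1in}
\large Replicator Learning, Long Recall, and Random Initialisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Folk Theorems for learning show that collusion attracts algorithms that start close to it. We prove that it can attract algorithms that start at random. Two players with $m$ actions each follow the replicator dynamics over all $\ell$-recall strategies under perfect monitoring. They score each episode after discarding a burn-in, and episodes are long but much shorter than $m^\ell$. Under explicit inequalities on the stage game, all initial conditions, apart from a set whose volume vanishes as $\ell\to\infty$, converge to strict equilibria with the same path of play. The players repeat the action profile that maximises the logarithmic mean of their gains over uniformly random play, and we find to first order the time at which they learn to do so. The outcome is permanent cooperation in donation games with benefit-to-cost ratio above $1+2/\ln 2$, and the monopoly price in a Bertrand duopoly with three to seven prices.
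\end{abstract}

\section{Introduction}

When firms hand their pricing to learning algorithms, a regulator wants to know whether the algorithms will end up colluding. In simulations they often do \cite{calvano}. Askenazi-Golan, Mergoni Cecchelli, Plumb and Possnig \cite{ampp} explain why they can. In their Folk Theorem, feasible and strictly individually rational payoffs are approximated by strict finite-recall equilibria, and each of these attracts learners that start near it. The reward--punishment scheme is thus part of the initial condition. It remains to say whether learners that start without a scheme will find one, and which one. The same authors propose to decide this by the relative sizes of the basins of attraction, and leave that comparison open.

We carry out the comparison for the replicator dynamics in an open set of two-player games, and obtain a zero--one law. Draw each player's initial mixed strategy uniformly from the simplex over all $\ell$-recall strategies. With probability tending to one as $\ell$ grows, play converges to the repetition of a single action profile, which can be read off the stage game. In the prisoners' dilemmas and pricing games that we cover, it is the fully collusive profile. The basins of all other outcomes, competition included, have vanishing total volume.

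The intuition is a race between two kinds of learning. To exploit a random rival, a player must defect after each of the $m^\ell$ sequences that the rival might produce. This fixes $m^\ell$ entries of her strategy, and learning them takes time of order $m^\ell\ln m$. To cooperate along one path she needs only $\ell+1$ entries. They pay only if the rival has the matching entries, which initially has probability $m^{-\ell-1}$. However, the two players' probabilities reinforce each other, and they explode at a time of order $m^{\ell+1}$. If the mutual gain is large enough, this happens first. A deviation then leads to histories where the rival is almost untrained and plays almost at random, and that is the punishment.

The result has restrictions. There are two players, they have equally many actions, and monitoring is perfect. The first periods of each episode are not scored, so the discounted criterion of \cite{ampp}, which starts in the first period, is not covered. The theorem is asymptotic, and our proof needs very long recall.

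\subsection{Relation to the Literature}

The strategy space, the dynamics and the question come from \cite{ampp}, which builds on the bounded-memory Folk Theorem of \cite{barlo}. Dal B\'o and Pujals \cite{dalbo} identify strategies whose replicator basins contain a neighbourhood of uniform size. The closest result on volumes is due to Russell, Leung and Turrini \cite{russell}, who show that the basin of defection vanishes in a prisoners' dilemma with restarts. There, strategies are action sequences, the punishment is a rule of the game, and many stable outcomes remain. Here all finite-recall strategies compete, no punishment is supplied, and one outcome is selected.

Other results on the emergence of collusion use special initialisation or rare experiments. Bertrand et al.\ \cite{bertrand} study suitably initialised $Q$-learning in self-play. Liu, Xu and Zhao \cite{liu} give conditions under which memory-one $Q$-learners cooperate with positive stationary frequency as exploration vanishes. Wang and Wu \cite{wang} obtain collusion as the stochastically stable outcome of belief testing with value-dependent exploration. Our theorem concerns the limit of a standard deterministic dynamic. We know of no earlier proof that such a dynamic, run on all finite-recall strategies, reaches full collusion from most initial conditions.

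That uncertainty about bounded-recall strategies favours cooperation was shown by Aumann and Sorin \cite{aumann}, for pure equilibria of common-interest games. The opening moves of our collusive path resemble Robson's secret handshake \cite{robson}, although nobody introduces them. In the proofs, the use of many walks to study one random directed graph follows \cite{bcs}. We also use Talagrand's inequality \cite{talagrand} and McShane's extension \cite{mcshane}.

\section{The Game Model}

The stage game $G$ has two players, action sets with $|A_1|=|A_2|=m\ge2$, and rewards $R_i:A\to\mathbb R$, where $A=A_1\times A_2$. We measure rewards against uniformly random play, and set
\[
u_i(a)=R_i(a)-\frac1{m^2}\sum_{a'\in A}R_i(a'),\qquad
d_i=\max_{a_i\in A_i}\frac1m\sum_{a_{-i}\in A_{-i}}u_i(a_i,a_{-i})\ge0 .
\]
We call $u_i$ the \emph{gain} of player $i$. The number $d_i$ is the most she can gain against a rival who plays at random.

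\subsection{The Repeated Game}

Fix a recall length $\ell$. A \emph{state} is a sequence of at most $\ell$ action profiles. The states in $S=A^\ell$ are \emph{long}, and those in $S_0=\bigcup_{k<\ell}A^k$ are \emph{short}. A pure $\ell$-recall strategy, or \emph{table}, assigns an action to every state. Tables $f$ and $g$ of players 1 and 2 generate a play: $X_0=\varnothing$, $a^k=(f(X_k),g(X_k))$, and $X_{k+1}$ consists of the last $\min\{k+1,\ell\}$ profiles.

One play is an episode of learning. It is scored by
\[
V_i(f,g)=\sum_{k\ge0}\lambda_k\,u_i(a^k),
\]
and $V_i$ is extended bilinearly to mixed strategies, that is, to distributions over tables.

\begin{definition}[Admissible weights]
Let $B=\ell^{130}$ and $L=\lfloor m^{\ell/1000}\rfloor$. A probability vector $\lambda$ is \emph{admissible} if it is supported on $[B,L)$ and $\sum_k|\lambda_{k+1}-\lambda_k|\le 1/B$.
\end{definition}

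One example is the average over the second half of an episode of length $2n$, for any $2B\le n\le L/2$. Another, for large $\ell$, is discounting after a burn-in: $\lambda_k\propto\delta^k$ on $[B,L)$, with $1-1/(4B)\le\delta\le1$. We have not tried to optimise the exponents.

\section{Solution Concepts}

As in \cite{ampp}, strictness disregards changes at states that are never reached.

\begin{definition}[$\ell$-recall strict equilibrium]
A pair of mixed strategies is an \emph{$\ell$-recall strict equilibrium} if every unilateral deviation to a table either leaves the distribution of play unchanged or strictly lowers the deviator's payoff.
\end{definition}

The \emph{logarithmic mean} of $v_1,v_2>0$ is
\[
\Lambda(v_1,v_2)=\frac{v_1-v_2}{\ln v_1-\ln v_2}
=\left(\int_0^\infty\frac{\dd\zeta}{(1+v_1\zeta)(1+v_2\zeta)}\right)^{-1},
\]
with $\Lambda(v,v)=v$. It is at most the arithmetic mean. Setting $\Lambda=0$ when $\min\{v_1,v_2\}\le0$ makes it continuous on $\mathbb R^2$.

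\begin{definition}[Prevailing profile]
Write $u=(u_1,u_2)$. A profile $a^*\in A$ is \emph{prevailing} if:
\begin{enumerate}[label=(P\arabic*)]
\item $\Lambda\bigl(\frac1p\sum_{k=1}^pu(a^k)\bigr)<m^{p-1}\Lambda(u(a^*))$ for every finite sequence of profiles $(a^1,\dots,a^p)$ other than the one-term sequence $(a^*)$;
\item $u_i(a^*)>d_i$ for $i=1,2$;
\item $\Lambda(u(a^*))>\dfrac m{\ln m}\max\{d_1,d_2\}$.
\end{enumerate}
\end{definition}

For $p=1$, (P1) says that $a^*$ is the unique maximiser of $\Lambda(u(a))$. For $p>1$, it says that no longer cycle is learnt faster. Condition (P2) makes random play a sufficient punishment, and (P3) makes cooperation win the race against exploitation. Only finitely many $p$ matter, so the games with a prevailing profile form an open set. A prevailing profile need not be a Nash equilibrium of $G$, and its actions may be strictly dominated.

\section{Replicator: Dynamics and Results}

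The mixed strategies $x_t$ and $y_t$ of the two players evolve by
\begin{equation}\label{eq:rep}
\dot x_t(f)=x_t(f)\bigl(V_1(f,y_t)-V_1(x_t,y_t)\bigr),\qquad
\dot y_t(g)=y_t(g)\bigl(V_2(x_t,g)-V_2(x_t,y_t)\bigr).
\end{equation}
This is the continuous-time form of the $q$-replicator of \cite{ampp} with $q=1$. \emph{Relative volume} means normalised Lebesgue measure on the product of the two simplices.

\subsection{Main Results: Replicator}

\begin{theorem}\label{thm:main}
Let $G$ have a prevailing profile $a^*$, and let $\eta>0$. For all large enough $\ell$ there is an open set $\mathcal U$ of initial conditions, of relative volume at least $1-\exp(-e^{m^\ell})$, such that the following holds for every admissible $\lambda$ and every $(x_0,y_0)\in\mathcal U$.
\begin{enumerate}
\item The solution of \eqref{eq:rep} converges to an $\ell$-recall strict equilibrium in which $a^*$ is played in every period. A table of player $i$ that departs from this path earns at most $d_i+\eta$ against the limit.
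\item Let $t^*=m^{\ell+1}/\Lambda(u(a^*))$. Under $(x_t,y_t)$, the probability that $a^*$ is played in every period is at most $\eta$ for $t\le(1-\eta)t^*$, and at least $1-\eta$ for $t\ge(1+\eta)t^*$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:ex}
Theorem~\ref{thm:main} applies in the following games.
\begin{enumerate}
\item A prisoners' dilemma with rewards $\mathsf T>\mathsf R>\mathsf P>\mathsf S$ such that
\[
3\mathsf R-\mathsf S-\mathsf T-\mathsf P>\frac2{\ln2}\,(\mathsf T+\mathsf P-\mathsf R-\mathsf S),
\]
with $a^*$ mutual cooperation. In the donation game with benefit $b$ and cost $c$, the condition is $b/c>1+2/\ln2\approx3.89$.
\item The Bertrand duopoly with prices $1,\dots,m$, unit demand, zero cost and equal sharing of ties, for $3\le m\le7$, with $a^*=(m,m)$.
\end{enumerate}
\end{corollary}

\subsection{Estimated Payoffs}

The players need not know their expected payoffs. Suppose that after episode $n$ player 1 applies the exponential-weights update
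\[
x_{n+1}(f)\propto x_n(f)\exp\bigl(\gamma c_n[V_1(f,y_n)+e_n(f)]\bigr),
\]
and that player 2 does likewise. Here $0<c_n\le1$ and $\sum c_n=\infty$. Assume that each player's errors satisfy $\|\EE[e_n\mid\text{past}]\|\le\eps_n$ and $\EE\|e_n\|^2\le\varsigma_n^2$, for constants that do not depend on $\gamma$ and have $\sum c_n\eps_n<\infty$ and $\sum c_n^2\varsigma_n^2<\infty$.

\begin{theorem}\label{thm:noise}
Let $G$ have a prevailing profile $a^*$, let $\ell$ be large enough, let $\lambda$ be admissible, and let $(x_0,y_0)\in\mathcal U$. Given $\eta>0$, take $\gamma$ small enough. Then, with probability at least $1-\eta$, the probability under $(x_n,y_n)$ that $a^*$ is played in every period tends to one.
\end{theorem}

\section{Remarks}

\textbf{On the Punishment.} The limit is an equilibrium, so collusion does not rest on a profitable $\ell$-recall deviation that the learners have overlooked. Yet the punishment is inherited from the random initialisation and is not learnt. Backward induction does not undo it, because on a constant path a table cannot count beyond $\ell$, much as in \cite{neyman}.

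\textbf{Unequal Learning Rates.} Multiplying a player's learning rate by a constant has the same effect as multiplying her rewards by it. Theorem~\ref{thm:main} therefore covers unequal rates whenever the rescaled game has a prevailing profile. Unlike the maximiser of the Nash product, that profile can depend on the rates.

\section{Directions for future work}

\subsection{Other Criteria and Dynamics}

Without a burn-in, the short states receive direct feedback and are trained early, and our argument does not apply. We do not know what is then selected. The same is true for $q\ne1$, for more players, and for imperfect monitoring.

\subsection{Beyond the Threshold}

Conditions (P1)--(P3) are sufficient, and we do not claim that (P3) is sharp. It is open whether competition takes most of the volume when the unilateral gains $d_i$ are large.

\section{Conclusion}

A Folk Theorem lists the outcomes that learning can sustain, but the list need not leave the outcome uncertain. For two replicator learners with long recall and admissible weights, in a game with a prevailing profile, one path of play attracts nearly all initial conditions. In the games of Corollary~\ref{cor:ex} that path is full collusion, reached from independent random starting points.

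\appendix
\section{Proofs}

The main task is to follow the trajectory that starts at the barycentre. The proof has four steps.
\begin{enumerate}
\item Most tables look random to a random rival, and the exceptions are too rare to take over by time $t^*$ (Section~\ref{s:random}).
\item While the rival stays close to random, a player's short entries matter only through plays that quickly become periodic (Section~\ref{s:regular}).
\item The weights of these plays obey explicit differential equations, and the weight of $a^*$ explodes first (Section~\ref{s:bary}).
\item Nearly every trajectory tracks the one from the barycentre until collusion is locked in (Section~\ref{s:final}).
\end{enumerate}

\subsection{Notation}

Rescaling time, assume $|u_i|\le1$. Throughout, $\ell$ is large. The letters $C,c$ denote positive constants, and neither they nor the $o(1)$ terms depend on $\lambda$, the time, or the tables and states involved. Put
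\[
T=m^\ell,\quad h=\lfloor\ell/10\rfloor,\quad J=\ell^3,\quad j=\ell^8,\quad J_1=\ell^{10},\quad W=\ell^{33},\quad Q=\ell^{45},\quad K=\ell^{58}.
\]
We argue for one player. Each definition and statement also holds with the players exchanged.

In the \emph{free walk} of a table $f$ from $z\in S\cup\{\varnothing\}$, we set $X_0=z$, player 1 uses $f$, and the actions $b^0,b^1,\dots$ of player 2 are independent and uniform. Its law is $\bP^f_z$, and $\F_k$ is the information before date $k$. Let $\bar u(a_1)=\frac1m\sum_{a_2}u_1(a_1,a_2)$. This function has mean zero and maximum $d_1$. For any play, $\rho$ is the first date whose state has occurred before.

For $s=(s_1,\dots,s_\ell)\in S$, let $r(s)$ be the least $r\in\{1,\dots,\ell\}$ for which there is $1\le p\le r$ with $s_n=s_{n-p}$ whenever $r<n\le\ell$. In particular $m^{-r(s)}\ge1/T$.

\begin{lemma}\label{l:words}
The following hold for the free walk, even if player 1 changes her table over time.
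\begin{enumerate}[label=(\alph*)]
\item Let $k\ge\ell$ and $k'<k$. Given $\F_{k-\ell}$, each of the events $X_k=s$ and $X_k=X_{k'}$ has probability at most $1/T$, and $m^{-r(X_k)}$ has mean at most $\ell^2/T$.
\item If $X_k\in S$ and $i\ge0$, then $\bE[m^{-r(X_{k+i})}\mid\F_k]\le\ell^2m^{-r(X_k)}$.
\item Start from $\varnothing$, and let $s\in S$, $k\le k''$ and $k'<k''$. The event $\{X_k=s,\ X_{k'}=X_{k''}\}$ has probability at most $m^{-r(s)}/T$. It is empty unless $r(s)\le\max\{k''-k,k''-k'\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that an event \emph{forces} $b^n$ if it requires $b^n$ to equal a constant or an earlier action. Each forced action costs a factor $1/m$.

(a) The first two events force $\ell$ actions. The event that $r(X_k)=r$ with a given $p$ forces $\ell-r$ actions, and there are at most $\ell^2$ pairs $(r,p)$.

(b) The event that $r(X_{k+i})=r$ with a given $p$ forces $\min\{i,\ell-r\}$ new actions. If $i\ge\ell-r$, it contributes at most $1/T$. Otherwise it implies $r(X_k)\le r+i$, and contributes at most $m^{-r-i}\le m^{-r(X_k)}$.

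(c) Short states do not recur, so $k,k'\ge\ell$. Put $i=k''-k$ and $p=k''-k'$. On the event, $a^n=a^{n-p}$ for $k''-\ell\le n<k''$. Hence $s_n=s_{n-p}$ for $\max\{i,p\}<n\le\ell$, which gives the second claim. The event forces the $\ell$ actions in $X_k$, and $\min\{i,\ell\}$ later ones. If $i<\min\{p,\ell\}$, it also forces $\min\{p,\ell\}-i$ actions before date $k-\ell$ to equal entries of $s$. The total is $\ell+\min\{\ell,\max\{i,p\}\}\ge\ell+r(s)$.
\end{proof}

\subsection{Random tables}\label{s:random}

Here $\PP$ and $\EE$ refer to a uniformly random table $f$. Define
\[
M(f)=\max_{z\in S}\bigl|\bE^f_z\,\bar u(f(X_J))\bigr|,\qquad
\theta(f)=\max_{z\in S\cup\{\varnothing\}}\bP^f_z(\ell+h\le\rho\le L).
\]

\begin{lemma}\label{l:moments}
Let $n\le T/\ell^5$.
\begin{enumerate}[label=(\alph*)]
\item If $n\ge\ell^2$, then $\PP\bigl(\max_{z,s\in S}\bP^f_z(X_J=s)>\ell^3\sqrt n/T^2\bigr)\le T^43^{-n}$.
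\item If $n$ is even, then $\PP\bigl(M(f)>15J\sqrt n/T\bigr)\le T^23^{-n}$.
\item $\PP\bigl(\theta(f)>T^{-1.08}\bigr)\le\exp(-T^{0.01})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run $n$ free walks from $z$ up to date $J$, one after another, with the same $f$. They visit at most $N=n(J+1)\le T/(2\ell)$ states. Consider one walk, conditionally on the earlier ones. A date is a \emph{hit} if its state has already been visited, by this walk or an earlier one. At any other date, player 1's action is uniform and independent of the past. A hit at a date $k\ge\ell$ is an \emph{entry} if there is no hit in $[k-\ell,k)$.

Reaching a specified state after $\ell$ dates without a hit forces both players' actions, and has probability at most $T^{-2}$. So a given date is an entry with probability at most $N/T^2$. By Lemma~\ref{l:words}(a), the block $[(2i-1)\ell,2i\ell)$ contains a hit with probability at most $\ell N/T\le1/2$, given the dates before $(2i-2)\ell$. If a hit in $[J-\ell,J]$ is not an entry and is not preceded by one, then every such block before $J-\ell$ contains a hit. This exceptional event has probability at most $2^{-(\ell^2-2)/2}\le T^{-2}$. In particular,
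\begin{equation}\label{eq:hit}
\text{date $J$ is a hit with probability at most }2JN/T^2.
\end{equation}

(a) If $X_J=s$, then the exceptional event occurs, or there is no hit in $[J-\ell,J)$, or there is an entry at some date $J-i$ with $i\ge1$. For $i\ge\ell$, the last case has probability at most $N/T^3\le T^{-2}$. For $i<\ell$, only $m^{2i}$ states can lead to $s$ in $i$ steps, and $i$ further actions are forced. The probability is then at most $\min\{N,m^{2i}\}m^{-i}/T^2\le\sqrt N/T^2$. The total is at most $(2+J+\ell\sqrt N)/T^2\le\ell^3\sqrt n/(3T^2)$. The $n$-th power of this number bounds $\EE[\bP^f_z(X_J=s)^n]$. Apply Markov's inequality and a union bound.

(b) The $n$-th moment of $\bE^f_z\bar u(f(X_J))$ is the mean of the product of $\bar u(f(X_J))$ over the $n$ walks. Condition on their trajectories. If the final state of some walk is visited only once in all, the product has mean zero. The moment is therefore at most the probability that every final state is visited at least twice.

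On that event, reorder the walks at random. Each walk then has a hit at date $J$ with probability at least $1/2$. So at least $n/2$ of them do, with probability at least $1/n$. By exchangeability and \eqref{eq:hit}, the moment is at most $n2^n(2JN/T^2)^{n/2}\le(5J\sqrt n/T)^n$. Conclude as in (a).

(c) Now run $n=\lceil T^{0.01}\rceil$ walks up to date $L$, and put $N=n(L+1)$. Suppose that $\rho=k\ge\ell+h$ and $X_k=X_{k'}$. The profiles at dates $k-\ell,\dots,k-1$ copy earlier ones, which forces $\ell$ actions of player 2. If none of the first $h$ of these dates is a hit, then $h$ actions of player 1 are also forced. Otherwise the state at one of them was visited by an earlier walk. Specifying this date and this state forces $b^{k-\ell-h},\dots,b^{k-\ell-1}$. Thus $\ell+h\le\rho\le L$ has conditional probability at most $L^2(1+\ell N)m^{-h}/T\le T^{-1.08}/3$. Conclude as in (a).
\end{proof}

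We use Talagrand's inequality in the following form \cite[Corollary~4.7]{ledoux}. Let $F$ be a function on a finite product probability space. Suppose that each point $f$ has weights $w_s(f)\ge0$ such that $\sum_sw_s(f)^2\le w^2$ and $F(f)\le F(f')+\sum_{s:f(s)\ne f'(s)}w_s(f)$ for all $f'$. Then $F$ deviates from its median by at least $v$ with probability at most $4\exp(-v^2/4w^2)$.

\begin{lemma}\label{l:mix}
With probability at least $1-\exp(-T^{1/5})$, the laws of $X_{J_1}$ under $\bP^f_z$ and $\bP^f_{z'}$ are within $T^{-4}$ in total variation for all $z,z'\in S$.
\end{lemma}

\begin{proof}
Fix $z,z'$, put $n=J+\ell$, and let $F=\sum_s\min\{\bP^f_z(X_n=s),\bP^f_{z'}(X_n=s)\}$. It suffices to show that $F\ge\ell^{-5}$ for all pairs, because $(1-\ell^{-5})^{\lfloor J_1/n\rfloor}\le T^{-4}$. Let $\mathcal B$ consist of the states reached from $z$ or $z'$ by appending at most $\ell/4$ arbitrary profiles. Then $|\mathcal B|\le4\sqrt T$. Condition on the entries of $f$ in $\mathcal B$.

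Let $\mu(s)$ and $\mu'(s)$ be the probabilities that the two walks avoid $\mathcal B$ during $[\ell,n)$ and end at $s$. We claim that $\EE\sum_s\mu(s)\mu'(s)\ge1/(3T^2)$. Run the walks independently. With probability $1/T$, the two action sequences of player 2 agree on $[n-\ell,n)$. Given this, the following all hold with probability at least $1/2-o(1)$, by counting forced actions:
\begin{itemize}
\item the two sequences differ at date $n-\ell-1$;
\item no $\ell$ consecutive actions in either form player 2's part of a state in $\mathcal B$;
\item player 2's part of each state of the second walk during $[n-\ell,n)$ occurs at no other date in either walk.
\end{itemize}
Expose the first walk and then the second. The states of the second walk during $[n-\ell,n)$ are new and lie outside $\mathcal B$; the first property excludes a coincidence at equal dates. Player 1's actions there therefore match those of the first walk with probability $1/T$. This proves the claim.

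Both $\mu$ and $\mu'$ are bounded by $\max_{z'',s}\bP^f_{z''}(X_J=s,\ X_k\notin\mathcal B\text{ for }k<J)$. This quantity does not depend on the entries in $\mathcal B$. By Lemma~\ref{l:moments}(a), it exceeds $\ell^4/T^2$ with probability at most $e^{-\ell^2}$. When it does not, $\sum_s\mu(s)\mu'(s)\le\ell^4F/T^2$. Hence $\EE F\ge1/(4\ell^4)$.

Apply Talagrand's inequality to the entries outside $\mathcal B$, with $w_s(f)$ the expected number of visits of the two walks to $s$ before date $n$. Such visits occur after date $\ell/4$, so $w_s(f)\le2nT^{-1/4}$. Also $\sum_sw_s(f)\le2n$. We may take $w^2=4n^2T^{-1/4}$ and $v=\ell^{-6}$. It follows that $F\ge\ell^{-5}$ except with probability $4\exp(-T^{1/4}/(16n^2\ell^{12}))$. Sum over the pairs $z,z'$.
\end{proof}

\begin{definition}
A table $f$ is \emph{good} if:
\begin{enumerate}[label=(G\arabic*)]
\item $\bP^f_z(X_k=s)\le W/T^2$ for all $z,s\in S$ and $k\ge J$;
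\item $|\bE^f_z\bar u(f(X_k))|\le W/T$ for all $z\in S$ and $k\ge J$;
\item $\theta\le T^{-1.08}$ holds for $f$, and for more than half of the tables that agree with $f$ on $S$;
\item the conclusion of Lemma~\ref{l:mix} holds.
\end{enumerate}
\end{definition}

By the Markov property, it is enough to check (G1) and (G2) at $k=J$. Lemma~\ref{l:moments} with $n=2K$, Markov's inequality for the second part of (G3), and Lemma~\ref{l:mix} give
\begin{equation}\label{eq:bad}
\PP(f\text{ is not good})\le e^{-K}.
\end{equation}

The next lemma measures the cost of exploiting a random rival, and explains the constant $\ln m$ in (P3). Define
\[
\bar M(f)=\max_{z\in S}\frac1j\sum_{k=\ell}^{\ell+j-1}\bE^f_z\,\bar u(f(X_k)),\qquad
\Xi(f)=\min\{M(f),\ \bar M(f)^++\ell^{-7}\}.
\]

\begin{lemma}\label{l:exploit}
If $\tau>0$ and $\tau d_1<\ln m$, then $\EE\exp(\tau T\,\Xi)\le\exp(C\ell^6)$.
\end{lemma}

\begin{proof}
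If $d_1=0$, then $\Xi=0$. Otherwise fix $\tau<\tau'<\ln m/d_1$. We show that
\begin{equation}\label{eq:tail}
\PP(\bar M\ge v)\le e^{-\tau'Tv}\qquad\text{for }\ell^{-6}\le v\le1.
\end{equation}
Fix $z$, and let $\mu(s)=\frac1j\sum_{k=\ell}^{\ell+j-1}\bP^f_z(X_k=s)\le1/T$. Run $n$ free walks from $z$ through the dates before $\ell+j$. Given $f$, let $q(s)$ be the probability that some walk visits $s$, and put $\nu(s)=nj\mu(s)$. Then
\begin{equation}\label{eq:q}
1-e^{-\nu(s)}-\iota(s)\le q(s)\le\nu(s)+\iota(s),\qquad \iota\ge0,\quad\sum_s\iota(s)\le2n\ell.
\end{equation}
Here $\iota$ accounts for the first $\ell$ dates and for the repeated visits within a walk, whose expected number is at most $j^2/T$.

Let $\psi$ be any fixed function with $\frac1m\sum_{a_1}e^{\psi(s,a_1)}\le1$ for all $s$. A newly visited state has a uniform entry, so the product of $e^{\psi(s,f(s))}$ over the distinct visited states has mean at most one. Jensen's inequality given $f$, followed by Markov's inequality, yields
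\begin{equation}\label{eq:bet}
\PP\Bigl(\sum_sq(s)\psi(s,f(s))\ge w\Bigr)\le e^{-w}.
\end{equation}
Suppose now that $\sum_s\mu(s)\bar u(f(s))\ge v$.

\textbf{Part One: the gain comes from heavy states.} Call $s$ \emph{heavy} if $\mu(s)\ge1/(T\ell^{22})$. Take $n=T\ell^7$ and $\psi=\ell^{-7}\bar u-\ell^{-14}/2$, which Hoeffding's lemma allows. Since $\sum_sq(s)\le2nj$, \eqref{eq:bet} gives $\sum_sq(s)\bar u(f(s))\le2\ell^{-7}nj$, except with probability $e^{-T\ell}$. If $s$ is not heavy, then $\nu\le\ell^{-7}$ and $|\nu-q|\le\ell^{-7}\nu+\iota$. If $s$ is heavy, then $(\nu-q)\bar u\le d_1\nu+\iota$. Summing over $s$ gives $v\le d_1\mu(\text{heavy})+5\ell^{-7}$. Thus $\mu(\text{heavy})\ge(1-o(1))v/d_1$.

\textbf{Part Two: heavy states make $f$ predictable.} Fix a small $\eps>0$. Let $c_k(s)$ be the $\mu$-probability that player 1's action in position $k+1$ is as in $s$, given that the first $k$ profiles are as in $s$. Player 2's actions are uniform, so $\mu(s)=T^{-1}\prod_{k<\ell}c_k(s)$. For heavy $s$, at most $22\eps^{-1}\ln\ell$ of the factors are below $1-\eps$.

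Average over $k<\ell/4$. We obtain such a $k$, a set $\mathcal V\subseteq A^k$ and a map $\phi:\mathcal V\to A_1$ with the following properties. Under $\mu$, the first $k$ profiles lie in $\mathcal V$ with probability $v'\ge(1-o(1))v/d_1$. Given that they do, $\phi$ predicts player 1's next action with probability at least $1-\eps$.

Let $\Gamma$ be the set of states whose \emph{last} $k$ profiles lie in $\mathcal V$, and apply $\phi$ to those profiles. Shifting the dates by $\ell-k$ changes $\mu$-probabilities by at most $\ell/j=o(v')$. Hence
\[
\mu(\Gamma)\ge(1-o(1))v',\qquad \mu\{s\in\Gamma:f(s)\ne\phi(s)\}\le(\eps+o(1))v'.
\]

\textbf{Part Three: predictability is unlikely.} Take $n=\lceil T/(j\sqrt\eps)\rceil$. For $s\in\Gamma$, let $\psi(s,a_1)$ be $\ln(m(1-\eps))$ if $a_1=\phi(s)$, and $\ln\eps$ otherwise. Let $\psi=0$ off $\Gamma$. Since $T\mu\le1$, concavity gives $1-e^{-\nu}\ge(1-e^{-1/\sqrt\eps})T\mu$. By \eqref{eq:q},
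\[
\sum_sq(s)\psi(s,f(s))\ge Tv'\Bigl[(1-e^{-1/\sqrt\eps})\ln(m(1-\eps))-\sqrt\eps\ln(m/\eps)-o(1)\Bigr].
\]
The bracket approaches $\ln m$ for small $\eps$. There are at most $\ell T^2(m+1)^{\sqrt T}=e^{o(Tv)}$ choices of $(z,k,\mathcal V,\phi)$. So \eqref{eq:bet} and a union bound prove \eqref{eq:tail}.

\textbf{Part Four: summation.} Let $n_1$ be the largest even integer at most $T/\ell^5$. By Lemma~\ref{l:moments}(b), the tables with $M\le15J\sqrt{n_1}/T$ contribute at most $\sum_{n\ge0}T^23^{-n}e^{15\tau J\sqrt{n+2}}\le e^{C\ell^6}$ to the expectation. The remaining tables with $\bar M<\ell^{-6}$ contribute at most $T^23^{-n_1}e^{2\tau T/\ell^6}\le1$. Those with $\bar M\ge\ell^{-6}$ contribute at most one, by \eqref{eq:tail} applied to slices of width $\ell^{-7}$.
\end{proof}

\subsection{Regular rivals}\label{s:regular}

A \emph{loop} $\omega$ is a play, generated by some pair of tables, in which $\rho=\ell+r_\omega$ with $1\le r_\omega<h$. It satisfies $a^k=a^{k-p}$ for all $k\ge r_\omega$, for some $p\le r_\omega$. So there are at most $\ell^2T^{0.2}$ loops. A table \emph{follows} $\omega$ if it prescribes the action of $\omega$ at each of its $\ell+r_\omega$ states. We write $\one_\omega$ for the indicator of this event, $y(\omega)$ for its probability under $y$, and $V_i(\omega)$ for the payoff of the loop. Let $\omega^*$ be the constant play of $a^*$, so that $r_{\omega^*}=1$. Let $s^*$ be its long state, and $E_i$ the set of player $i$'s tables that follow it.

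Two different loops differ within their first $2h$ profiles. This is the easy form of the Fine--Wilf lemma: if $k\ge r_\omega+r_{\omega'}$ and the loops agree before date $k$, then both profiles at date $k$ equal $a^{k-p-p'}$. Call the states of a loop at dates $2h,\dots,\ell-1$ its \emph{private} states. Each loop has at least $0.8\ell$ of them, and any play meets the private states of at most one loop.

Until Section~\ref{s:final}, $(x_t,y_t)$ is the solution of \eqref{eq:rep} that starts at the barycentre. Integrating \eqref{eq:rep} gives
\begin{equation}\label{eq:gibbs}
x_t(f)\propto\exp\Bigl(\Phi_1(f)+\sum_\omega\sigma_{1,\omega}\one_\omega(f)\Bigr),
\end{equation}
where, suppressing the dependence on $t$,
\[
\Phi_1(f)=\int_0^t\sum_gy_{t'}(g)V_1(f,g)\one[\rho\ge\ell+h]\dd t',\qquad
\sigma_{1,\omega}=V_1(\omega)\int_0^ty_{t'}(\omega)\dd t'.
\]
Define $\Phi_2$ and $\sigma_{2,\omega}$ in the same way. Put $\sigma_i=\sigma_{i,\omega^*}\ge0$ and
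\[
\beta=m^{-\ell-1},\qquad\pi_i=\frac{\beta e^{\sigma_i}}{1+\beta e^{\sigma_i}}.
\]
We measure the distance between tables by
\[
\dist(f,f')=\frac1\ell\,\one[f\ne f'\text{ on }S_0]+\sum_{s\in S:\,f(s)\ne f'(s)}\min\{Qm^{-r(s)},\,T^{-0.07}\}.
\]
Let $C_0$ be a constant, to be chosen in Section~\ref{s:bary}. The constants $C$ and the $o(1)$ terms may depend on it.

\begin{definition}
Player $i$ is \emph{regular} at time $t$ if:
\begin{enumerate}[label=(R\arabic*)]
\item on good tables, $|\Phi_i|\le\ell^{57}$ and $\Phi_i$ is $1$-Lipschitz for $\dist$;
\item the distribution proportional to $e^{\Phi_i}$ gives mass at most $e^{-\ell^3}$ to the tables that are not good;
\item $\sigma_i\le C_0\ell$, and $|\sigma_{i,\omega}|\le C_0m^{-r_\omega}$ for $\omega\ne\omega^*$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{l:rival}
Let player 2 be regular at time $t$, and write $y=y_t$. There are a distribution $\tilde y$, within $T^{-4}$ of $y$ in total variation, and a number $\chi\le CT\pi_2$ such that the following hold.
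\begin{enumerate}[label=(\alph*)]
\item Prescribe actions at $n$ states, namely the short states of one play and at most $L$ long states. This event has $\tilde y$-probability at most $\chi m^{-n}$.
\item Let $s\in S$. Under $\tilde y$, given all other entries, each value of $g(s)$ has probability within a factor $\exp(2Qm^{-r(s)})$ of $1/m$.
\item $y(E_2)=(1+o(1))\pi_2$, and $y(\omega)\le(1+o(1))m^{-\ell-r_\omega}e^{\sigma_{2,\omega}}+C\pi_2T^{-0.8}$ for $\omega\ne\omega^*$.
\item $V_1(f,y(\cdot\mid E_2))\le d_1+o(1)$ for every table $f\notin E_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $\Phi_2$ from the good tables to all tables by $g\mapsto\min_{g'\text{ good}}\{\Phi_2(g')+\dist(g,g')\}$, and truncate at $\pm\ell^{57}$. The result $\tilde\Phi$ is $1$-Lipschitz everywhere. Let $y^\circ\propto e^{\tilde\Phi}$, and define $\tilde y$ as in \eqref{eq:gibbs} with $\tilde\Phi$ in place of $\Phi_2$.

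If $g$ follows $\omega$, the free walk of $g$ begins like $\omega$, up to date $\rho$, with probability $m^{-r_\omega}/T$. So (R3) and Lemma~\ref{l:words}(a),(c) give, for every $g$ and $s\in S$,
\begin{equation}\label{eq:loops}
\sum_\omega|\sigma_{2,\omega}|\one_\omega(g)\le C\ell^2,\qquad
\sum_{\omega\text{ visiting }s}|\sigma_{2,\omega}|\one_\omega(g)\le C\ell^3m^{-r(s)}.
\end{equation}
For $\omega^*$ we have used $r(s^*)=1$. The distributions $y$ and $\tilde y$ agree conditionally on the good tables. By (R2), \eqref{eq:bad} and the first bound in \eqref{eq:loops}, each gives the other tables mass at most $T^{-4}$. This bounds their distance. The second bound in \eqref{eq:loops} and the Lipschitz property give (b).

Let $\mathcal C$ be an event that prescribes $n$ entries, at most $2L$ of them long. Under $y^\circ$, given all long entries, the short entries have density within a factor $e^{1/\ell}$ of uniform. Each long entry, given the others, is within a factor $\exp(T^{-0.07})$ of uniform. So $y^\circ(\mathcal C)=(1+o(1))m^{-n}$.

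Let $\Sigma$ be the sum of $|\sigma_{2,\omega}|\one_\omega$ over the loops $\omega\ne\omega^*$ whose private states $\mathcal C$ leaves free. Uniform short entries agree with these loops on their private states independently, each with probability at most $T^{-0.8}$. Hence
\[
\EE_{y^\circ}\bigl[\one_{\mathcal C}(e^\Sigma-1)\bigr]\le2m^{-n}\Bigl[(1+e^{C_0}T^{-0.8})^{\ell^2T^{0.2}}-1\Bigr]=o(m^{-n}).
\]
These loops can therefore be ignored when computing the weight of $\mathcal C$, at the cost of a factor $1+o(1)$.

Apply this to the whole space and to $E_2$. The normalising constant of $\tilde y$ relative to $y^\circ$ is $(1+o(1))(1+\beta e^{\sigma_2})$, and $\tilde y(E_2)=(1+o(1))\pi_2$. The event in (a) meets the private states of at most one loop. Its probability is thus at most $Ce^{\sigma_2}m^{-n}/(1+\beta e^{\sigma_2})=C\pi_2m^{-n}/\beta$, which proves (a). The tables outside $E_2$ that follow $\omega$ have mass at most $(1+o(1))m^{-\ell-r_\omega}e^{\sigma_{2,\omega}}$. Those inside $E_2$ have at least $0.8\ell$ entries prescribed beyond those of $E_2$, and have mass at most $C\pi_2T^{-0.8}$. The error $T^{-4}$ is negligible in these estimates, so (c) follows.

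For (d), the same argument shows that $y(\cdot\mid E_2)$ is within $o(1)$ of $y^\circ(\cdot\mid E_2)$ in total variation. The law of the first $L$ periods against $f$ is therefore within $o(1)$ of its law against a uniform element of $E_2$. Against such an element, $f$ first departs from $a^*$ at some date $k\le\ell$. From date $k+1$, the play is a free walk until it repeats a state or reaches $s^*$. Neither can happen before date $k+1+\ell$, since until then the state shows the departure in a position that determines the date. By Lemma~\ref{l:words}(a), the probability that either happens before date $L$ is at most $2L^2/T$. A free walk has expected gain at most $d_1$ at each date.
\end{proof}

With $\tilde y$ and $\chi$ as above, define $U(f)=\sum_g\tilde y(g)V_1(f,g)\one[\rho\ge\ell+h]$. The following estimates will show that regularity sustains itself.

\begin{lemma}\label{l:payoff}
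\begin{enumerate}[label=(\alph*)]
\item For every $f$, both $U(f)-\Xi(f)$ and $|U(f)|-M(f)$ are at most $C\chi(\ell^{55}/T+\theta(f))$.
\item For good $f$ and $f'$, we have $|U(f)-U(f')|\le C\chi\,\ell^{-2}T^{-1}\dist(f,f')$.
\end{enumerate}
\end{lemma}

\begin{proof}
All walks start from $\varnothing$. For a set of dates $D$ with $[0,\ell)\subseteq D\subseteq[0,L)$, put
\[
Z_D=m^{|D|}\,\tilde y\{g:g(X_k)=b^k\text{ for all }k\in D\}
\]
if the states $X_k$ with $k\in D$ are distinct, and $Z_D=0$ otherwise. On $\{\rho\ge k\}$, the variable $Z_{[0,k)}$ is the density of the first $k$ periods of play against $\tilde y$ with respect to the free walk. By Lemma~\ref{l:rival}(a), $Z_D\le\chi$. In particular, an event determined by the play up to date $\min\{\rho,L\}$ is at most $\chi$ times as likely against $\tilde y$ as for the free walk.

If $[0,k)\subseteq D\subseteq D'$, then
\begin{equation}\label{eq:cut}
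|Z_{D'}-Z_D|\le\chi\Bigl(\one[k\le\rho<L]+2Q\sum_{n\in D'\setminus D}m^{-r(X_n)}\Bigr).
\end{equation}
Indeed, when both are positive, this follows from Lemma~\ref{l:rival}(b) and $|v-v'|\le\max\{v,v'\}|\ln(v/v')|$. When only $Z_D$ is positive, $k\le\rho<L$.

\textbf{Part One: proof of (a).} Let $e_k$ be the mean of $\one[\rho\ge\ell+h]u_1(a^k)$ against $\tilde y$, so that $U(f)=\sum_k\lambda_ke_k$. Let $k\ge2\ell$, $n\le2j$ and $k+n<L$. Then $e_{k+n}$ is within $\chi\theta(f)$ of $\bE^f[Z_{[0,k+n]}u_1(a^{k+n})]$. By \eqref{eq:cut} and Lemma~\ref{l:words}(a),
\[
\Bigl|e_{k+n}-\bE^f\bigl[Z_{[0,k)}\,\bE^f_{X_k}\bar u(f(X_n))\bigr]\Bigr|\le C\chi\bigl(jQ\ell^2/T+\theta(f)\bigr).
\]
Here $jQ\ell^2=\ell^{55}$, and $Z_{[0,k)}$ has mean at most one. Taking $n=J$ bounds $|U(f)|$ by $M(f)$ plus this error. By admissibility, $U(f)$ is also within $2j/B\le\ell^{-7}$ of $\sum_k\lambda_k\frac1j\sum_{n=\ell}^{\ell+j-1}e_{k-2j+n}$. This sum is at most $\bar M(f)^+$ plus the error.

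\medskip
For (b), write $Y=\sum_k\lambda_ku_1(a^k)$ and $Z=Z_{[0,L)}$. Suppose that a good table is used from date $n$ on, where $\ell\le n\le B-J$. Expanding the square and using (G2) and $\max_k\lambda_k\le1/B$ gives $\bE[Y^2\mid\F_n]\le(2J+1)/B+W/T$. Hence
\begin{equation}\label{eq:small}
\bE[\,|Y|\mid\F_n]\le\ell^{-63}.
\end{equation}

\textbf{Part Two: tables that agree on $S$.} By (G3), $U(f)$ is within $\chi T^{-1.08}$ of $\bE^f[ZY]$. Let $D$ be $[0,L)$ with $[\ell,\ell+J_1]$ removed. We have $\bP^f(\rho<\ell+h)\le\ell^2/T$. So \eqref{eq:cut}, \eqref{eq:small} and (G3) give
\[
\bigl|\bE^f[(Z-Z_D)Y]\bigr|\le C\chi\bigl(QJ_1\ell^2\ell^{-63}/T+T^{-1.08}\bigr)\le C\chi\ell^{-6}/T.
\]
The variable $Z_DY$ depends only on the first $\ell$ periods and on the walk from the state $X_{\ell+J_1+1}$ onwards. By (G4), at a cost of $2\chi T^{-4}$, we may draw that state independently of the first $\ell$ periods, from a law that depends only on the long entries of $f$. Now average over $b^0,\dots,b^{\ell-1}$. Each $g$ is consistent with exactly one such sequence, so the result does not involve the short entries of $f$. Thus $|U(f)-U(f')|\le C\chi\ell^{-6}/T$.

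\medskip
In the next two parts, $f$ and $f'$ agree on $S_0$ and differ on a set $\Delta\subseteq S$. Let $F_k$ be the rule that uses $f$ before date $k$ and $f'$ from date $k$ on. Write $\bP_k$ and $\bE_k$ for the free walk of either $F_k$ or $F_{k+1}$. We use repeatedly that $\bP_k(X_k=s)$ is at most $1/T$, and is at most $W/T^2$ when $k\ge2J$.

\textbf{Part Three: repetitions.} We claim that, for $s\in S$,
\begin{align}
\bP_k(X_k=s,\ k+J<\rho<L)&\le2T^{-2.08},\label{eq:far}\\
\sum_k\bP_k(X_k=s,\ k\le\rho<L)&\le CJ^3m^{-r(s)}/T.\label{eq:all}
\end{align}
Let $\rho=k''$ and $X_{k''}=X_{k'}$ with $k'<k''$. For \eqref{eq:far}, condition on $\F_{k+1}$. The case $k'>k$ has probability at most $T^{-1.08}$, by (G3) for $f'$. The case $k'\le k$ has probability at most $L^2W/T^2$, by (G1).

In \eqref{eq:all}, the triples $(k,k',k'')$ with $k''\le4J$ contribute at most $CJ^3m^{-r(s)}/T$, by Lemma~\ref{l:words}(c). Those with $k''>k+J$ contribute at most $2LT^{-2.08}$. Every other triple has $k>3J$. There are at most $L^3$ of these, so it suffices to show that each has probability at most $WT^{-0.1}m^{-r(s)}/T$.
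\begin{itemize}
\item If $r(s)\le\ell/2$, the bound $W/T^2$ is enough.
\item If $k''-k\ge\ell/10$, at least $\ell/10$ actions from date $k$ on are forced. This gives $WT^{-2.1}$.
\item Otherwise Lemma~\ref{l:words}(c) gives $k''-k'>\ell/2$, and so $k'<k$. The repeated state is one of at most $T^{0.2}$ states that can follow $s$ after $k''-k$ steps. Fix it. If $k'<2J$, reaching it at date $k'$ and then reaching $s$ has probability at most $W/T^3$. If $k'\ge2J$, reaching it at date $k'$ has probability at most $W/T^2$, and at least $\ell/2$ later actions are forced. The total is at most $WT^{-2.3}$.
\end{itemize}

\textbf{Part Four: tables that agree on $S_0$.} The difference $U(f)-\bE^f[ZY]$ is the contribution of the plays with $\ell+h\le\rho<L$. The plays of $f$ and $f'$ against a given $g$ coincide unless both visit $\Delta$ before $\rho$. Apply (G3), and apply \eqref{eq:all} to the pairs $(f,f)$ and $(f',f')$. The two contributions differ by at most
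\begin{equation}\label{eq:target}
C\chi\sum_{s\in\Delta}\min\{\ell^{43}m^{-r(s)}/T,\ T^{-1.08}\}.
\end{equation}
We prove the same bound for
\[
\bE^f[ZY]-\bE^{f'}[ZY]=\sum_{s\in\Delta}\sum_{k=\ell}^{L-1}\delta_{k,s},
\]
where $\delta_{k,s}$ is the difference between the values of $\bE_k[\one[X_k=s]ZY]$ for $F_{k+1}$ and for $F_k$.

First we show that $\sum_k|\delta_{k,s}|\le\chi T^{-1.9}$. For $k\ge2J$, we have $|\delta_{k,s}|\le2\chi W/T^2$. For $k<2J$, replace $Z$ by $Z_{[0,4J)}$. By \eqref{eq:cut}, \eqref{eq:far} and Lemma~\ref{l:words}(a), this costs at most $C\chi(T^{-2.08}+QL\ell^2/T^2)$. By (G2), each remaining term is at most $\chi W/T^2$ in absolute value.

Next we show that $\sum_k|\delta_{k,s}|\le C\chi\ell^{43}m^{-r(s)}/T$. Let $I=[k,k+J_1]$ and $D=[0,L)\setminus I$, and let $Y_D$ be the part of $Y$ that comes from dates in $D$. Given the play before date $k$, the variable $Z_DY_D$ depends only on the walk from $X_{k+J_1+1}$ onwards. By (G4) for $f'$, the two values of $\bE_k[\one[X_k=s]Z_DY_D]$ differ by at most $2\chi T^{-4}$. By \eqref{eq:cut},
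\[
|ZY-Z_DY_D|\le\chi\Bigl(\sum_{n\in I}\lambda_n+\one[k\le\rho<L]+2Q|Y|\sum_{n\in I}m^{-r(X_n)}\Bigr).
\]
Multiply by $\one[X_k=s]$, take expectations and sum over $k$. The three terms in brackets are bounded as follows.
\begin{itemize}
\item The first vanishes for $k<2J$. It gives at most $(J_1+1)W/T^2\le2\ell^{43}m^{-r(s)}/T$.
\item The second is bounded by \eqref{eq:all}.
\item For the third, use Lemma~\ref{l:words}(b), together with \eqref{eq:small} when $k<2J$. It gives at most
\[
CQJ_1\ell^2m^{-r(s)}\bigl(J\ell^{-63}/T+LW/T^2\bigr)\le m^{-r(s)}/T.
\]
\end{itemize}
Thus $|U(f)-U(f')|$ is bounded as in \eqref{eq:target}. Since $\ell^{43}=\ell^{-2}Q$, this proves (b) for tables that agree on $S_0$.

\textbf{Part Five: the general case.} Suppose that $f$ and $f'$ differ on $S_0$. By (G3), one choice of short entries completes the long entries of both $f$ and $f'$ to good tables. Pass from $f$ to $f'$ through these two tables, using Part Two twice and Part Four once.
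\end{proof}

\subsection{The trajectory from the barycentre}\label{s:bary}

\begin{proposition}\label{p:bary}
There is a time $t_1=(1+o(1))t^*$ such that both players are regular on $[0,t_1]$, and $x_{t_1}(E_1)$ and $y_{t_1}(E_2)$ are $1-o(1)$. For fixed $\eta>0$, both $x_t(E_1)$ and $y_t(E_2)$ are $o(1)$ when $t\le(1-\eta)t^*$.
\end{proposition}

\begin{proof}
Put $\alpha_i=u_i(a^*)$. For a loop $\omega$, let $v(\omega)$ be the average gain vector over one period of length $p\le r_\omega$. By admissibility, $V_i(\omega)=v_i(\omega)+o(1)$. Conditions (P1) and (P3), the bound $|u_i|\le1$ and the continuity of $\Lambda$ provide constants $\tau_1>m/\Lambda(\alpha_1,\alpha_2)$ and $\eta_0>0$, independent of $\ell$, such that $\tau_1d_i<\ln m$ and
\begin{equation}\label{eq:slow}
\tau_1\Lambda(c_{1,\omega},c_{2,\omega})<1\quad\text{for all }\omega\ne\omega^*,\qquad
\text{where }c_{i,\omega}=m^{-r_\omega}(v_i(\omega)^++\eta_0).
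\end{equation}
Let $\zeta(t)=\int_0^t\pi_1\pi_2\dd t'$. Let $t_1$ be the smaller of $\tau_1T$ and the time at which $\zeta=\ell$.

Regularity is a finite list of inequalities between continuous functions of $t$, and it holds at $t=0$. Suppose that both players are regular on $[0,t]$, where $t\le t_1$. We show that all the inequalities are strict at $t$, which proves regularity on $[0,t_1]$. By Lemma~\ref{l:rival}(c),
\begin{equation}\label{eq:sigma}
\dot\sigma_1=(1+o(1))\alpha_1\pi_2,\qquad\dot\sigma_2=(1+o(1))\alpha_2\pi_1.
\end{equation}
Hence (R3) gives $\int_0^t\pi_i\le C\ell$ and $\int_0^t\chi\le C\ell T$.

\textbf{Part One: (R1) and (R2).} The function $\Phi_1$ is within $CT^{-3}$ of the time integral of $U$, and distinct tables are at distance at least $1/T$. By Lemma~\ref{l:payoff}, on good tables $\Phi_1$ is $(C/\ell)$-Lipschitz and $|\Phi_1|\le C\ell^{56}$. For every table,
\[
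\Phi_1(f)\le\tau_1T\,\Xi(f)+C\ell^{56}+C\ell T\theta(f).
\]
Apply Lemma~\ref{l:exploit} with some $\tau>\tau_1$. H\"older's inequality gives $\EE[\one_{\mathcal A}e^{\tau_1T\Xi}]\le e^{C\ell^6}\PP(\mathcal A)^c$ for every event $\mathcal A$. Always $\theta\le L^2/T$, by Lemma~\ref{l:words}(a). Splitting according to whether $\theta\le T^{-1.08}$, we obtain from \eqref{eq:bad} and Lemma~\ref{l:moments}(c) that
\[
\EE\bigl[e^{\Phi_1}\one[f\text{ is not good}]\bigr]\le e^{C\ell^{56}}\bigl(e^{-cK}+e^{C\ell L^2-cT^{0.01}}\bigr).
\]
Since $\EE e^{\Phi_1}\ge\frac12e^{-C\ell^{56}}$, (R2) holds strictly.

\textbf{Part Two: the other loops.} Fix $\omega\ne\omega^*$. The second term in the bound for $y(\omega)$ in Lemma~\ref{l:rival}(c) has time integral at most $\eps=C\ell T^{-0.8}$. The functions $\hat\sigma_i=\sigma_{i,\omega}-\eps$ therefore satisfy
\[
\hat\sigma_1(t)\le\frac{c_{1,\omega}}T\int_0^te^{\hat\sigma_2}\dd t',\qquad
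\hat\sigma_2(t)\le\frac{c_{2,\omega}}T\int_0^te^{\hat\sigma_1}\dd t'.
\]
This system is monotone, so the $\hat\sigma_i$ are bounded by the solution of the corresponding equalities. That solution is $\ln(1+c_{i,\omega}w)$, where $w(0)=0$ and $T\dot w=(1+c_{1,\omega}w)(1+c_{2,\omega}w)$. It is finite until time $T/\Lambda(c_{1,\omega},c_{2,\omega})$, which exceeds $\tau_1T$ by \eqref{eq:slow}.

If both $c_{i,\omega}$ are at most $1/(2\tau_1)$, the solution stays below $\ln2$ until time $\tau_1T$. Only finitely many other pairs $(c_{1,\omega},c_{2,\omega})$ occur, over all $\ell$. So $\sigma_{i,\omega}\le C_1$ for a constant $C_1$ that does not depend on $C_0$. Using Lemma~\ref{l:rival}(c) again, with $m^{-r_\omega}\ge T^{-0.1}$, we get
\[
|\sigma_{i,\omega}|\le(\tau_1e^{C_1}+o(1))\,m^{-r_\omega}.
\]

\textbf{Part Three: the prevailing loop.} By \eqref{eq:sigma}, the derivative of $\ln(1+\beta e^{\sigma_i})$ is $(1+o(1))\alpha_i\dot\zeta$. Hence
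\begin{equation}\label{eq:pi}
1+\beta e^{\sigma_i}=(1+\beta)e^{(1+o(1))\alpha_i\zeta},\qquad
\pi_i=(1+o(1))\bigl(\beta+1-e^{-\alpha_i\zeta}\bigr).
\end{equation}
As $\zeta\le\ell$, this gives $\sigma_i\le(2+\ln m)\ell$. Choose $C_0>\max\{\tau_1e^{C_1},2+\ln m\}$. Then (R3) holds strictly, and both players are regular on $[0,t_1]$.

Finally, by \eqref{eq:pi}, for $t\le t_1$,
\[
t=(1+o(1))\int_0^{\zeta(t)}\frac{\dd\zeta}{(\beta+1-e^{-\alpha_1\zeta})(\beta+1-e^{-\alpha_2\zeta})}.
\]
The integral over $[0,\sqrt\beta]$ is $(1+o(1))/(\beta\Lambda(\alpha_1,\alpha_2))=(1+o(1))t^*$. The integral over $[\sqrt\beta,\ell]$ is at most $C(\beta^{-1/2}+\ell)=o(t^*)$. Since $\tau_1T/t^*$ is a constant above one, $\zeta(t_1)=\ell$ and $t_1=(1+o(1))t^*$. Moreover, $\zeta\le\sqrt\beta$ for $t\le(1-\eta)t^*$. The claims now follow from \eqref{eq:pi} and Lemma~\ref{l:rival}(c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{s:final}

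Put two tables in the same \emph{class} if they agree on $S$ and on every short state that is compatible with their own earlier actions. Tables in one class generate the same play against every rival, and $E_i$ is a union of classes. Exactly $m^k$ of the $m^{2k}$ states of length $k<\ell$ are compatible with a given table. So all classes have the same size $n_0\ge e^{cT^2}$, and there are at most $m^{2T^2}$ classes.

Let $\xi=\exp(-T^{3/2})$. Let $\mathcal U$ be the open set of interior initial conditions in which every class has mass strictly within a factor $e^{\xi/2}$ of its mass at the barycentre.

\textbf{Part One: volume.} A uniform point of a simplex is a vector of independent standard exponential variables divided by their sum. By Chernoff's bound, the sum over a class has relative deviation above $\xi/10$ with probability at most $2\exp(-cn_0\xi^2)$. A union bound shows that the complement of $\mathcal U$ has relative volume at most $\exp(-e^T)$.

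\textbf{Part Two: tracking.} Call $(x_t,y_t)$ a \emph{$\xi$-trajectory} if the mass of the class of $f$ under $x_t$ is proportional to
\[
\exp\Bigl(\int_0^tV_1(f,y_{t'})\dd t'+\xi_t(f)\Bigr),\qquad\text{with }|\xi_t(f)|\le\xi,
\]
and likewise for player 2. Every solution of \eqref{eq:rep} that starts in $\mathcal U$ is one. Let $H(t)$ be the largest difference, over players and tables, between these integrals and the corresponding ones for the trajectory from the barycentre. The class masses of the two trajectories are within a factor $e^{2(H+\xi)}$ of each other. Hence $H(t)\le C\int_0^t(H+\xi)$, and Gronwall's inequality gives $H\le\xi e^{CT}=o(1)$ on $[0,t_1]$.

Proposition~\ref{p:bary} and Lemma~\ref{l:rival}(d) now give the following for every $\xi$-trajectory. First, $x_t(E_1)y_t(E_2)=o(1)$ for $t\le(1-\eta)t^*$. Second, $x_{t_1}(E_1^c)$ and $y_{t_1}(E_2^c)$ are at most some $\eps=o(1)$. Third,
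\begin{equation}\label{eq:deter}
\max_{f\notin E_1}V_1(f,y_t(\cdot\mid E_2))\le d_1+o(1)
\end{equation}
at $t=t_1$, and likewise for player 2.

\textbf{Part Three: lock-in.} Let $N(t)=\int_{t_1}^t(x_{t'}(E_1^c)+y_{t'}(E_2^c))\dd t'$, and consider the times at which $N(t)\le\sqrt\eps$. All tables in $E_2$ earn the same against $E_1$, so their payoffs against $x_t$ differ by at most $2x_t(E_1^c)$. The class masses of $y_t(\cdot\mid E_2)$ therefore stay within a factor $1+o(1)$ of their values at $t_1$, and \eqref{eq:deter} continues to hold.

Put $c=\frac12\min_i(u_i(a^*)-d_i)$, which is positive by (P2). For $f'\in E_1$ and $f\notin E_1$,
\[
\int_{t_1}^t\bigl(V_1(f',y_{t'})-V_1(f,y_{t'})\bigr)\dd t'\ge c(t-t_1)-4\sqrt\eps.
\]
Hence $x_t(E_1^c)\le2\eps e^{-c(t-t_1)}$, and the same bound holds for $y_t(E_2^c)$. It follows that $N(t)\le4\eps/c<\sqrt\eps$. By continuity of $N$, these bounds hold for all $t\ge t_1$.

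The probability that $a^*$ is played in every period is $x_t(E_1)y_t(E_2)$, so the second claim of the theorem is proved. Payoff differences within $E_i$ are integrable over time, so a solution of \eqref{eq:rep} converges to a point supported on $E_1\times E_2$. At that point, a deviation within $E_i$ leaves the play unchanged. By \eqref{eq:deter}, any other deviation earns at most $d_i+o(1)<u_i(a^*)$. This proves the first claim.\qed

\subsection{Proof of Corollary~\ref{cor:ex}}

Both games are symmetric and $m/\ln m>1$, so (P3) implies (P2). If $a^*$ maximises $u_1+u_2$, then (P1) holds for $p\ge2$, because $\Lambda$ is at most the arithmetic mean wherever it is positive.

In the prisoners' dilemma, $u_i(a^*)=(3\mathsf R-\mathsf S-\mathsf T-\mathsf P)/4$ and $d_i=(\mathsf T+\mathsf P-\mathsf R-\mathsf S)/4$. So the assumption is (P3). At an asymmetric profile, the cooperator's gain is negative, and the average gain is below $d_i$ because $\mathsf S<\mathsf P$. Mutual defection is worse than $a^*$ for both players. Thus (P1) holds.

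In the duopoly, uniform play earns $(m+1)(2m+1)/(12m)$, and the best reply to it earns $(m+1)/4$. Therefore
\[
u_i(a^*)=\frac{(m-1)(4m+1)}{12m},\qquad d_i=\frac{(m-1)(m+1)}{12m}.
\]
Condition (P3) reads $(4m+1)/(m+1)>m/\ln m$, which holds for $3\le m\le7$. At unequal prices one firm has a negative gain, lower equal prices are worse for both firms, and total profit never exceeds $m$. Thus (P1) holds.\qed

\subsection{Proof of Theorem~\ref{thm:noise}}

Let episode $n$ occupy a time interval of length $\gamma c_n$, during which the strategies are held constant. These intervals cover $[0,\infty)$. Up to normalisation, $\ln(x_t(f)/x_0(f))$ differs from $\int_0^tV_1(f,y_{t'})\dd t'$ by at most
\[
\gamma+\gamma\sup_n\Bigl\|\sum_{k<n}c_ke_k\Bigr\|_\infty.
\]
Split each error into its conditional mean and a martingale difference. By the summability assumptions and Doob's inequality, the supremum has a mean that is bounded independently of $\gamma$. For small $\gamma$, the displayed quantity is therefore below $\xi/2$ for both players with probability at least $1-\eta$. On that event the process is a $\xi$-trajectory, and Parts Two and Three of Section~\ref{s:final} give $x_n(E_1)y_n(E_2)\to1$.\qed

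\end{document}
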